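# Multilevel Network Alignment with Guaranteed Accuracy and Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency-based network alignment scores all node pairs of two networks by solving $S=\alpha BSA+(1-\alpha)H$. The multilevel algorithm MOANA approximates the dense solution in linear time, but its error bound is informative only when both networks are almost exactly multiresolution factorizable. We give a randomized algorithm, GROVE, that needs no such assumption. It accepts any two undirected networks with nonnegative weights and no isolated nodes, any real prior $H$, and any $\alpha,\epsilon\in(0,1)$. It returns the alignment in factored form, with root-mean-square relative Frobenius error at most $\epsilon$ at every level. For $n$ nodes, $m_H$ nonzero prior entries and $\gamma=1-\alpha$, the output has size $O((n+m_H)N)$ and gives any node-level score in time $O(N)$, where

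$$N=O\left(\frac{\min\{\log(2/\epsilon),\,1/\gamma\}}{\epsilon^2\gamma}\right).$$

The expected running time is linear for fixed $\alpha$ and $\epsilon$. We also prove that, for $\alpha\ge1/2$, $\epsilon\le1/20$ and large $n$, every self-contained representation needs $\Omega(n/(\epsilon^2\gamma))$ words on some inputs with $m_H=O(n)$. In that regime the size is optimal up to a constant whenever either $\alpha$ or $\epsilon$ is fixed.

## KEYWORDS

Network alignment; multilevel alignment; random spanning forests; Stein equation

## 1 INTRODUCTION

Network alignment seeks corresponding nodes in different networks, such as one user's accounts on two platforms or homologous proteins in two species. IsoRank [2] and FINAL [3] spread a prior similarity over the product of the networks. The result is a dense matrix, which is too large to form for big inputs.

Zhang, Tong, Maciejewski and Eliassi-Rad [1] addressed this with MOANA. It compresses each network by multiresolution matrix factorization (MMF) [4], aligns the compressed networks, and interpolates back. Their main theorem bounds the relative Frobenius error at each level in terms of the MMF residuals.

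This guarantee and its alternatives leave three gaps. First (*accuracy*), for fixed $\alpha$ the bound of [1] applies only to residuals of order $n^{-3/2}$ (Section 2.2). Second (*generality*), the linear-time solvers in [5, 6] use a low-rank prior, whereas a sparse prior can have full rank. In fact neither sparse nor low-rank matrices can approximate all alignments. Third (*optimality*), plain random-walk sampling needs on the order of $\epsilon^{-2}\gamma^{-2}$ samples (Section 3.2), and we know of no earlier result that determines how large an accurate representation must be.

Our contributions are the following.

- **Error Bound.** For all undirected networks with nonnegative weights and no isolated nodes, and for all priors, GROVE has root-mean-square relative error at most $\epsilon$ at every level (Theorem 1). No residual, rank or condition number appears.
- **Complexity.** The output has size $O((n+m_H)N)$ and is computed in expected linear time for fixed $\alpha,\epsilon$. A second implementation takes time $\tilde O(m+(n+m_H)/(\epsilon^2\gamma))$ for $m$ edges, and has error at most $2\epsilon$ with probability $2/3$ (Theorem 2).
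- **Lower Bound.** For $\alpha\ge1/2$, $\epsilon\le1/20$, large $n$ and $m_H=O(n)$, no self-contained representation is smaller in the worst case by more than a factor $O(\min\{\log(2/\epsilon),1/\gamma\})$ (Theorem 3).

GROVE is a new algorithm for the equation that MOANA solves. It is randomized, and its output is a sum of factored terms.

## 2 PROBLEM DEFINITION

Table 1 lists the notation. The networks are undirected, with nonnegative weights and positive degrees. Self-loops are allowed. Running times assume unit-cost real arithmetic, random sampling and hashing. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and $1/\gamma$.

**Table 1: Symbols and Notations**

| Symbol | Definition |
|---|---|
| $\bar A,\bar B$ | adjacency matrices of $\mathcal G_1,\mathcal G_2$, with $n_1,n_2$ nodes |
| $d_a$, $D$ | weighted degree of node $a$, and the degree matrix |
| $A,B$ | normalized matrices, e.g., $A=D^{-1/2}\bar AD^{-1/2}$ |
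| $n,m$ | total numbers of nodes and edges |
| $H$, $m_H$ | real $n_2\times n_1$ prior, and its number of nonzeros |
| $\gamma,\mu$ | $1-\alpha$ and $\sqrt\alpha$ |
| $\langle X,Y\rangle$ | $\mathrm{Tr}(X^TY)$ |
| $\lVert p\rVert_1$ | sum of the absolute coefficients of a polynomial $p$ |

### 2.1 Multilevel Alignment with Prescribed Accuracy

The node-level alignment is the solution of

$$S=\alpha BSA+\gamma H. \tag{1}$$

Let $\Phi_l,\Psi_l$ be the orthogonal matrices that carry the two networks to level $l$, with $\Phi_1=I$ and $\Psi_1=I$. In [1] they are products of MMF rotations. By [1, Lemma 1], the exact level-$l$ alignment is $S_l=\Psi_lS\Phi_l^T$. An approximation $\hat S$ likewise defines $\hat S_l=\Psi_l\hat S\Phi_l^T$.

**PROBLEM 1.** **Given:** $\bar A,\bar B,H$ and $\alpha,\epsilon\in(0,1)$. **Output:** a compact representation of a matrix $\hat S$, with fast access to its entries, such that $\mathbb E\|\hat S_l-S_l\|_F^2\le\epsilon^2\|S_l\|_F^2$ for all $l$.

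Two examples show that neither a sparse nor a low-rank output suffices.

- Take two stars with $p$ leaves and center $c$, and let $H=e_ce_c^T$. Then $S=(e_ce_c^T+\alpha uu^T)/(1+\alpha)$, where $u$ is the normalized indicator of the leaves. Every matrix with at most $p^2/2$ nonzeros has relative error at least $\alpha/2$.
- Take two copies of a perfect matching and $H=I$. Then $S=I$, and every matrix of at most half the full rank has relative error at least $1/\sqrt2$.

### 2.2 Preliminaries #1: The Alignment Equation and Its Known Bound

The spectra of $A$ and $B$ lie in $[-1,1]$. Let $(x_i,u_i)$ and $(y_j,v_j)$ be their orthonormal eigenpairs. For a function $F$ on $[-1,1]^2$, put

$$F[H]=\sum_{i,j}F(x_i,y_j)\,(v_j^THu_i)\,v_ju_i^T.$$

Thus $F(x,y)=p(x)q(y)$ gives $F[H]=q(B)Hp(A)$. If $|F|\le|G|$, then $\|F[H]\|_F\le\|G[H]\|_F$. If $F\le G$, then $\langle H,F[H]\rangle\le\langle H,G[H]\rangle$. Eq. (1) says that

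$$S=f[H],\qquad f(x,y)=\frac{\gamma}{1-\alpha xy}\ge\frac\gamma2 .$$

Since $f\le 2f^2/\gamma$, we have

$$\langle H,S\rangle\le(2/\gamma)\|S\|_F^2. \tag{2}$$

Theorem 1 of [1] bounds MOANA's relative error by $2\epsilon_0\kappa/(1-\epsilon_0\kappa)$, where

$$\epsilon_0=\sqrt{\frac{\alpha}{2\min(n_1,n_2)}}\,(\delta_1r_2+\delta_2r_1+\delta_1\delta_2).$$

Here $\delta_1,\delta_2$ are the Frobenius norms of the MMF residuals, $r_1,r_2$ are the ranks of $A,B$, and $\kappa$ is the Frobenius condition number of $I-\alpha A\otimes B$. Cauchy–Schwarz gives $\kappa\ge n_1n_2$. For fixed $\alpha$ and networks of comparable size, the condition $\epsilon_0\kappa<1$ therefore forces $\delta_1+\delta_2=O(n^{-3/2})$.

The condition number is easy to remove. MMF truncation keeps a block-diagonal part of a contraction, which is again a contraction, so the resolvent identity gives the bound $\alpha(\delta_1+\delta_2)/\gamma$. The real obstacle is the dependence on the residuals, and to remove it we change the coarsening.

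### 2.3 Preliminaries #2: Walks and Forests

Start a random walk $X^a$ at each node $a$ of $\mathcal G_1$, with transition matrix $\Theta=D^{-1}\bar A$. Define

$$W_i^A(a,b)=\sqrt{d_a/d_b}\;\mathbf 1[X^a_i=b].$$

Define $W^B_j$ in the same way from independent walks on $\mathcal G_2$.

**Lemma 1. Walk matrices.** *We have $\mathbb EW_i^A=A^i$ and $\mathbb E(W_i^A)^TW_i^A=I$, and likewise for $B$. Hence every fixed matrix $X$ satisfies $\mathbb E\|W_j^BX(W_i^A)^T\|_F^2=\|X\|_F^2$.*

*Proof.* The mean is $D^{1/2}\Theta^iD^{-1/2}=A^i$. Each row has one nonzero, so $(W^A_i)^TW^A_i$ is diagonal. Its $b$-th diagonal entry has mean $\sum_ad_a\Theta^i(a,b)/d_b=1$. The last claim follows from independence. □

For $0<\theta\le1$, write

$$\beta=1-\theta,\qquad \rho_\theta(x)=\frac{\theta}{1-\beta x}.$$

On $[-1,1]$ we have $0<\rho_\theta\le1$. The next lemma is the forest-averaging identity of [7, 8], applied to the bipartite double cover so that it handles both $A$ and $-A$.

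**Lemma 2. Forest matrices.** *For each $\theta\in(0,1]$ and $\sigma\in\{\pm1\}$ there is a random matrix $V$ with $n_1$ columns, each with at most two nonzeros, such that*

$$0\preceq V^TV\preceq I,\qquad \mathbb E\,V^TV=\rho_\theta(\sigma A).$$

*After $O(m)$ preprocessing, $V$ can be sampled in expected time $O(n_1/\theta)$.*

*Proof.* The double cover has adjacency matrix $\left[\begin{smallmatrix}0&\bar A\\ \bar A&0\end{smallmatrix}\right]$. Let $A'$ and $\Theta'$ be its normalized adjacency and transition matrices. Multiply its edge weights by $\beta$, and join each node $u$ to a new node $o$ with weight $\theta d_u$. Sample a spanning tree with probability proportional to the product of its weights, and delete $o$. Call the components *clusters*, and write $d(C)$ for the total degree of a cluster $C$. Define

$$U(C,u)=\mathbf 1[u\in C]\sqrt{d_u/d(C)}.$$

The rows of $U$ are orthonormal.

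In Wilson's algorithm [9], the tree path from $u$ to $o$ is the loop erasure of a walk from $u$. This walk moves to $o$ with probability $\theta$ at each step. So the cluster of $u$ is attached to $o$ at $v$ with probability $\theta(I-\beta\Theta')^{-1}(u,v)$.

On the other hand, given the clusters, $C$ is attached at $v\in C$ with probability $d_v/d(C)$. Equating the two expressions and multiplying by $\sqrt{d_u/d_v}$ gives $\mathbb E\,U^TU=\rho_\theta(A')$.

Let $E_\sigma=2^{-1/2}\left[\begin{smallmatrix}I\\ \sigma I\end{smallmatrix}\right]$. It has orthonormal columns, and $A'E_\sigma=E_\sigma(\sigma A)$. Hence $V=UE_\sigma$ has the stated properties.

Wilson's algorithm runs at most $2n_1$ walks, each of expected length at most $1/\theta$. With alias tables, each step takes constant time. □

## 3 MULTILEVEL NETWORK ALIGNMENT

We first split the alignment into scales. We then show how to interpolate from forest clusters at each scale, and finally state and analyze the algorithm.

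### 3.1 Multilevel Formulation

Set

$$J=\lceil\tfrac12\ln(1/\epsilon)\rceil+5,\qquad T=\lceil J/\gamma\rceil,\qquad g_k(x)=(1+\mu x)x^{2k}.$$

Since $\frac12\sum_{\sigma=\pm1}(1+\mu\sigma x)(1+\mu\sigma y)=1+\alpha xy$, summing a geometric series gives

$$\frac\gamma2\sum_{\sigma=\pm1}\sum_{k=0}^{T-1}\alpha^{2k}g_k(\sigma x)g_k(\sigma y)=\big(1-(\alpha xy)^{2T}\big)f(x,y). \tag{3}$$

Here $0\le(\alpha xy)^{2T}\le e^{-2J}$. All sums over $k$ below run from $0$ to $T-1$.

The *scale* $h_k$ of term $k$ is the largest of $1,3,9,\dots$ that does not exceed $\max\{1,k/(2J)\}$. Put $\theta_k=1/h_k$ and $\rho_k=\rho_{\theta_k}$. Since $k<J/\gamma$ and $k<6Jh_k$,

$$\gamma\le\theta_k\le\min\Big\{1,\frac{6J}{k+1}\Big\}. \tag{4}$$

Scale $1$ contains at most $6J$ indices. A scale $h\ge3$ contains only indices with $2Jh\le k<6Jh$, so at most $4Jh$ of them.

Term $k$ will be coarsened by forests with parameter $\theta_k$. The next lemma compares two independent coarsenings with the product network.

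**Lemma 3. Domination.** *If $\gamma\le\theta\le1$, $\sigma=\pm1$ and $x,y\in[-1,1]$, then*

$$\rho_\theta(\sigma x)\rho_\theta(\sigma y)\le\frac{5\theta}{\gamma}f(x,y).$$

*Proof.* As $f(\sigma x,\sigma y)=f(x,y)$, we may take $\sigma=1$. From $(1-x)(1-y)\ge0$ we get $1-\alpha xy\le\gamma+(1-x)+(1-y)$. Also $1-x\le2(1-\beta x)$, so $(1-x)\rho_\theta(x)\le2\theta$. Therefore

$$(1-\alpha xy)\rho_\theta(x)\rho_\theta(y)\le\gamma+4\theta\le5\theta.\qquad\square$$

### 3.2 Near-Perfect Interpolation

Walks alone already give an estimator, in the spirit of [10]. Draw $k\ge0$ with probability $\gamma\alpha^k$ and return $W_k^BH(W_k^A)^T$. By Lemma 1, its mean is $S$ and its variance is $\|H\|_F^2-\|S\|_F^2$. This suffices for fixed $\alpha$. However, $\|S\|_F$ can be $O(\gamma)\|H\|_F$, as in Section 4. As $\gamma\to0$, on the order of $\epsilon^{-2}\gamma^{-2}$ samples are then needed.

Averaging the prior over forest clusters reduces the variance. It also multiplies the mean by $\rho_k$ on each side, and interpolation must undo this factor. With $h=h_k$ and $\beta=1-1/h$, the exact correction is

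$$q_k(x)=\frac{g_k(x)}{\rho_k(x)}=h\big[(1-\beta\mu)+(\mu-\beta)x\big]x^{2k}+h\beta\mu\,\big(x^{2k}-x^{2k+2}\big). \tag{5}$$

The last term has coefficients as large as $h$, so sampling it directly would lose the gain. We replace it by a combination of widely spaced powers with small coefficients.

**Lemma 4. Stable differences.** *Let $h\ge3$ be a power of $3$, and let $k\ge2Jh$. There is an explicit polynomial $\Delta_{k,h}$ with at most $2J$ terms, degree at most $2k$, and $\|\Delta_{k,h}\|_1\le4/h$, such that*

$$h\,\big|\Delta_{k,h}(x^2)-(x^{2k}-x^{2k+2})\big|\le e_h(x)\qquad(|x|\le1).$$

*The functions $e_h$ are even, do not depend on $k$, and satisfy*

$$\sum_{h=3,9,\dots}e_h(x)\le\frac{14}{J}e^{-2J}.$$

*Proof.* See Appendix A. □

If $h_k=1$, let $p_k=q_k=g_k$. Otherwise, obtain $p_k$ from Eq. (5) by replacing $x^{2k}-x^{2k+2}$ with $\Delta_{k,h}(x^2)$. Write $p_k(x)=\sum_ip_{k,i}x^i$. Its degree is at most $4k+1$.

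**Lemma 5. Near-perfect interpolation.** *We have $\|p_k\|_1\le8$ for all $k$. Moreover, the function*

$$\tilde f(x,y)=\frac\gamma2\sum_{\sigma,k}\alpha^{2k}\,(p_k\rho_k)(\sigma x)\,(p_k\rho_k)(\sigma y)$$

*satisfies $|\tilde f-f|\le(\epsilon/4)f$ on $[-1,1]^2$.*

*Proof.* By Eq. (4) and $1-\mu\le\gamma$,

$$|\mu-\beta|\le1-\beta\mu\le(1-\beta)+(1-\mu)\le2/h.$$

So the first part of Eq. (5) contributes at most $4$ to $\|p_k\|_1$. By Lemma 4, so does the second part.

Put $e_1=0$. On $[-1,1]$ we have $|p_k|\le8$ and $|p_k-q_k|\le e_{h_k}\le1$, so $|q_k|\le9$. Hence

$$|p_k(x)p_k(y)-q_k(x)q_k(y)|\le9\big(e_{h_k}(x)+e_{h_k}(y)\big).$$

By Lemma 3, $\tilde f$ differs from the left side of Eq. (3) by at most

$$45f\sum_k\theta_k\big(e_{h_k}(x)+e_{h_k}(y)\big)\le45f\cdot4J\cdot\frac{28}{J}e^{-2J}=5040\,e^{-2J}f.$$

Here we used that the $\theta_k$ of any one scale $h\ge3$ sum to at most $4J$. Adding the truncation error in Eq. (3) gives

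$$|\tilde f-f|\le5041\,e^{-2J}f\le5041\,e^{-10}\epsilon f\le(\epsilon/4)f.\qquad\square$$

### 3.3 Multilevel Alignment Algorithm

Define

$$Z=\sum_k\alpha^{2k}\sqrt{\theta_k},\qquad\Gamma=\sum_k\alpha^{2k}\theta_k,\qquad\pi_k=\frac{\alpha^{2k}\sqrt{\theta_k}}{Z}.$$

Note that $1\le\Gamma\le Z$. The algorithm draws $N=MR$ samples in $M$ groups, where

$$M=\lceil2\cdot10^5\,\Gamma^2/\epsilon^2\rceil,\qquad R=\lceil Z^2/\Gamma^2\rceil.$$

Each sample has three phases.

**A - Network coarsening.** We draw a term of Eq. (3) and coarsen both networks by independent forests at its scale.

**B - Alignment of the clusters.** We aggregate the prior over pairs of clusters. No coarse system has to be solved, because the forests and walks carry out the propagation.

**C - Interpolation.** Each node reads the scores of the clusters at the end of a walk, whose length is drawn from the coefficients of $p_k$. All samples in a group share their walks, which saves time.

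**Algorithm 1: GROVE**

**Input:** $\bar A,\bar B,H,\alpha,\epsilon$. **Output:** the factors of $\hat S=\sum_{t=1}^NQ_t^TC_tP_t$.

1. **for** each of the $M$ groups **do**
2. &emsp;Start new walks from all nodes of both networks, extending them only as needed.
3. &emsp;**for** each of the $R$ samples $t$ in the group **do**
4. &emsp;&emsp;Draw $k\sim\pi$ and a uniform sign $\sigma$.
5. &emsp;&emsp;Draw independent forest matrices $V_A,V_B$ with parameters $(\theta_k,\sigma)$.
6. &emsp;&emsp;Draw $i,j$ independently, giving each value $s$ probability $|p_{k,s}|/\|p_k\|_1$.
7. &emsp;&emsp;Set $c=\gamma\alpha^{2k}\pi_k^{-1}\|p_k\|_1^2\,\mathrm{sgn}(p_{k,i}p_{k,j})\,\sigma^{i+j}$.
8. &emsp;&emsp;Store $C_t=(c/N)V_BHV_A^T$, $P_t=V_A(W_i^A)^T$ and $Q_t=V_B(W_j^B)^T$.

### 3.4 Algorithm Analysis

**Theorem 1. Alignment error bound.** *Let $\mathcal G_1,\mathcal G_2$ be undirected networks with nonnegative weights and no isolated nodes. Let $H$ be any real matrix, and let $\alpha,\epsilon\in(0,1)$. Algorithm 1 uses*

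$$N=O\left(\frac{\min\{\log(2/\epsilon),\,1/\gamma\}}{\epsilon^2\gamma}\right)$$

*terms, with an absolute implied constant. At every level $l$ of any orthogonal hierarchy,*

$$\mathbb E\|\hat S_l-S_l\|_F^2\le\epsilon^2\|S_l\|_F^2 .$$

*Proof.* See Appendix B. □

Cluster-level scores can be read as quickly as node-level scores. Call a matrix a *cluster matrix* if its rows are unit vectors with disjoint supports. The normalized indicators of any partition form one.

**Corollary 1. Cluster alignment.** *For any fixed cluster matrices $\Phi,\Psi$ on $\mathcal G_1,\mathcal G_2$, an additional $O(nN)$ time gives access, in time $O(N)$ per entry, to a matrix $\hat X$ with*

$$\mathbb E\|\hat X-\Psi S\Phi^T\|_F^2\le\epsilon^2\|S\|_F^2.$$

*Proof.* For each group, form a new random matrix $\hat\Phi$ as follows. In row $r$, choose one column $a$ with probability $\Phi(r,a)^2$ and put $1/\Phi(r,a)$ there. Then $\mathbb E\hat\Phi=\Phi$, and disjointness gives $\mathbb E\hat\Phi^T\hat\Phi\preceq I$. Form $\hat\Psi$ independently in the same way.

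Replace each term by $\hat\Psi Q_t^TC_tP_t\hat\Phi^T$. The mean becomes $\Psi\tilde f[H]\Phi^T$, whose bias is no larger because $\|\Phi\|_2,\|\Psi\|_2\le1$. The bounds (8) and (9) in Appendix B still hold, so the rest of that proof applies. An entry of a new term is a rescaled entry of the old term, which gives the query time. □

**Theorem 2. Complexity analysis.** *Under the assumptions of Theorem 1, the output has size $O((n+m_H)N)$, and any entry of $\hat S$ can be evaluated in time $O(N)$. Moreover:*

*(a) Algorithm 1 runs in expected time $O(m+m_HN+nN/\gamma)$.*

*(b) Another implementation runs in expected time $\tilde O(m+(n+m_H)/(\epsilon^2\gamma))$. With probability at least $2/3$, its relative error is at most $2\epsilon$ at all levels.*

*Proof.* Each column of $P_t$ or $Q_t$ has at most two nonzeros, and $C_t$ has at most $4m_H$. If $C_t$ is stored in a hash table, an entry of $Q_t^TC_tP_t$ takes four lookups. Given the forests and walks, line 8 costs $O(n+m_H)$.

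(a) Up to a shift of exponents, the coefficients of $p_k$ depend only on $h_k$. All sampling tables can therefore be built in time $O(m+T+J^2/\gamma)=O(m+N/\gamma)$. By Lemma 2 and Eq. (4), each forest takes expected time $O(n/\gamma)$.

The ratio $\pi_k/\alpha^{2k}$ is nonincreasing in $k$. So the mean of $\pi$ is at most that of the geometric law with ratio $\alpha^2$, which is below $1/\gamma$. A sample needs walks of length at most $4k+1$, so its walks also take expected time $O(n/\gamma)$.

(b) If $N>n^2$, use dense matrices. The partial sums $S^{(t)}=\gamma\sum_{i<t}\alpha^iB^iHA^i$ satisfy $S^{(2t)}=S^{(t)}+\alpha^tB^tS^{(t)}A^t$. Doubling until $t\ge2T$ gives relative error at most $e^{-2J}\le\epsilon$ in time $\tilde O(n^3)=\tilde O(nN)$.

Now assume $N\le n^2$. There are at most $1+\log_3(1/\gamma)$ scales, and each contributes at most $6J$ to $\Gamma$. Hence $M=\tilde O(\epsilon^{-2})$, and all walks together cost $O(MnT)=\tilde O(n/(\epsilon^2\gamma))$.

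For the forests we use [11, Corollary 6]. It produces $s$ independent spanning trees of a weighted graph with $n'$ nodes and $m'$ edges in time $\tilde O(m'+sn')$. Each is within inverse-polynomial total variation distance of the weighted spanning tree law. Apply it once for each network and scale, first attaching leaves to $o$ so that $n'\ge n$. This costs $\tilde O(m+nN)$.

Taking distance $n^{-7}$ for each of the $2N$ trees changes the output law by at most $1/12$. With exact trees, Theorem 1 and Markov's inequality bound the failure probability by $1/4$. All levels have the same relative error, so the total failure probability is at most $1/3$. □

## 4 LOWER BOUND

We now show that the factor $1/(\epsilon^2\gamma)$ is necessary, whatever the format of the output.

**Theorem 3. Size lower bound.** *Let $1/2\le\alpha<1$ and $0<\epsilon\le1/20$. Put $q=\lfloor1/(200\epsilon^2\gamma)\rfloor$, let $r\ge2^{10}$ be an integer, and let $\nu=qr$. There is a family of inputs with $n=3\nu$ and $m_H=\nu$, all sharing $\mathcal G_2$, $H$ and the node degrees, with the following property.*

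*Suppose a scheme encodes each input in at most $b$ bits. Suppose also that, for each input, with probability at least $1/2$, it decodes from these bits a matrix $\hat S$ with $\|\hat S-S\|_F\le\epsilon\|S\|_F$. Then*

$$b\ge\tfrac14\nu q\log_2r-2,$$

*even if the encoder and decoder share randomness.*

*Proof.* **The networks.** Note that $q\ge\lfloor2/\gamma\rfloor\ge1/\gamma$. Let $Y$ be $1/q$ times a $q\times q$ array of $r\times r$ permutation matrices. Then $Y$ is doubly stochastic, so $\|Y\|_2\le1$. Also $\|Y\|_F^2=\nu/q$. Take

$$\bar A=\begin{bmatrix}0&Y\\Y^T&(\alpha/\gamma)I\end{bmatrix},\qquad\bar B=I_\nu,\qquad H=[\,I_\nu\;\;0\,].$$

The degrees in $\mathcal G_1$ are $1$ and $1/\gamma$, so

$$A=\begin{bmatrix}0&\sqrt\gamma\,Y\\ \sqrt\gamma\,Y^T&\alpha I\end{bmatrix}.$$

Writing $S=[S'\;S'']$, Eq. (1) becomes

$$S'=\alpha\sqrt\gamma\,S''Y^T+\gamma I,\qquad S''=\alpha\sqrt\gamma\,S'Y+\alpha^2S''.$$

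With $\tau=\alpha^2/(1+\alpha)\le1/2$, the solution is

$$S'=\gamma(I-\tau YY^T)^{-1},\qquad S''=\frac{\alpha\sqrt\gamma}{1+\alpha}(I-\tau YY^T)^{-1}Y.$$

Consequently,

$$\|S\|_F^2\le4\gamma^2\nu+\gamma\nu/q\le5\gamma^2\nu. \tag{6}$$

**Separation.** The function $\varphi(t)=t/(1-\tau t^2)$ has derivative at least $1$ on $[-1,1]$. Let $X,X^\circ$ be symmetric contractions with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j^\circ,v_j)$. Then

$$u_i^T\big(\varphi(X)-\varphi(X^\circ)\big)v_j=\big(\varphi(\lambda_i)-\varphi(\lambda^\circ_j)\big)u_i^Tv_j .$$

Squaring and summing gives $\|\varphi(X)-\varphi(X^\circ)\|_F\ge\|X-X^\circ\|_F$.

For $X=\left[\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right]$, the only nonzero blocks of $\varphi(X)$ are $(I-\tau YY^T)^{-1}Y$ and its transpose. Since $\alpha/(1+\alpha)\ge1/3$, the alignments of two choices $Y,Y^\circ$ satisfy

$$\|S-S^\circ\|_F^2\ge\frac\gamma9\|Y-Y^\circ\|_F^2. \tag{7}$$

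**Counting.** Record the position of the nonzero in each row of each block. This represents $Y$ as a word of length $\nu q$ over $r$ symbols. There are $(r!)^{q^2}\ge(r/e)^{\nu q}$ choices of $Y$. At most $2^{\nu q}r^{\nu q/2}$ words lie at Hamming distance less than $\nu q/2$ from a given word. Greedy selection therefore gives a family of at least

$$\big(\sqrt r/(2e)\big)^{\nu q}\ge r^{\nu q/4}$$

matrices with pairwise Hamming distances at least $\nu q/2$.

Distinct members satisfy $\|Y-Y^\circ\|_F^2\ge\nu/q$. By Eqs. (6) and (7),

$$\|S-S^\circ\|_F^2\ge\frac{200}{9}\epsilon^2\gamma^2\nu>20\epsilon^2\gamma^2\nu\ge\big(\epsilon\|S\|_F+\epsilon\|S^\circ\|_F\big)^2 .$$

So no matrix is an $\epsilon$-approximation for two members. Some fixed choice of the randomness succeeds on at least half of the family, and these members must have distinct encodings. Hence $2^{b+1}\ge r^{\nu q/4}/2$. □

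**Remarks.** For $r\ge q$, the bound is $\Omega(n\log n/(\epsilon^2\gamma))$ bits, or $\Omega(n/(\epsilon^2\gamma))$ words of $O(\log n)$ bits. On this family, GROVE's output is determined by its cluster labels, walk endpoints and sampled indices. These take $O(Nn\log n)$ bits. Run with accuracy $\epsilon/2$, it thus matches Theorem 3 up to the factor $O(\min\{\log(2/\epsilon),1/\gamma\})$.

The hard networks have $\Theta(nq)$ edges, and the decoder is not allowed to consult them. Their self-loops are inessential. Tensoring $\bar A$ and $\bar B$ with $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and $H$ with $I_2$, removes the loops and replaces $S$ by $S\otimes I_2$.

## 5 RELATED WORK

**Network Alignment.** The closest work is [1], from which we take the problem, the error measure and the three-phase strategy. FASTEN [5] and low-rank spectral alignment [6] obtain compact solutions from low-rank priors. Random projections approximate the related CoSimRank matrix entrywise, in time at least quadratic in $n$ [12]. Recent results on sparse approximation from matrix-vector products [13] and on robust sparse matrix multiplication [14] compete with the best sparse approximation. For alignment matrices that benchmark can have constant relative error, as the star example shows. Scalable optimal-transport alignment [15] optimizes a different objective.

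**Random Walks and Forests.** Storing walks as an index for similarity queries goes back to Fogaras and Rácz [10]. Choromanski et al. [16] simulate a product graph through walks on its factors in order to estimate scalar graph kernels. The forest identities behind Lemma 2 are due to Avena and Gaudillière [7]. Pilavcı et al. [8] introduced the cluster-averaging estimator and computed its variance for the resolvent of one graph. Forests have also been used for multiresolution analysis [17], and handling signs by a double cover is Gremban's device [18].

The additional difficulty here is that $f$ is not a product of two resolvents, and the product network is too large to sample forests from. Lemmas 3–5 overcome this using only forests of the two factors. Our lower bound uses a counting argument in the style of graph sketching bounds [19]. Its heavy nodes supply the factor $1/\gamma$.

## 6 CONCLUSION

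The soft alignment of two undirected networks can be approximated to any prescribed relative accuracy without factorizability or rank assumptions. For fixed $\alpha$ and $\epsilon$ this takes expected linear time. In the parameter range of Theorem 3 and for priors with $O(n)$ nonzeros, the representation has optimal worst-case size up to a factor $O(\log(2/\epsilon))$.

The results are theoretical, and the constants are large and unoptimized. We have not shown that the logarithmic factor is necessary, nor that the term $m_HN$ is optimal for denser priors. The guarantee concerns the alignment scores and does not cover their rounding to a one-to-one matching.

## A PROOF OF LEMMA 4

We use Lagrange interpolation in the exponent. Let $s_j=j+\frac12$ for $-J\le j<J$, and let $\eta=1/(2h)\le1/6$. The polynomial $\omega(s)=\prod_j(s-s_j)$ is even. Define

$$\Delta_{k,h}(z)=\sum_{j=-J}^{J-1}c_j\,z^{\,k+1/2+hs_j},\qquad c_j=\frac{\omega(\eta)}{\omega'(s_j)}\cdot\frac{2\eta}{s_j^2-\eta^2}.$$

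Since $h$ is odd and $k\ge2Jh$, the exponents are integers in $[k/2,3k/2]$. The Lagrange basis polynomials are $\ell_j(s)=\omega(s)/(\omega'(s_j)(s-s_j))$, and $c_j=\ell_j(-\eta)-\ell_j(\eta)$.

**Coefficients.** We have

$$|\omega'(s_j)|=(J+j)!\,(J-1-j)!\ge J!\,(J-1)!.$$

Using $(j+\frac12)^2=j(j+1)\big(1+\frac1{4j(j+1)}\big)$ for $j\ge1$, we also have

$$|\omega(\eta)|\le\prod_{j=0}^{J-1}(j+\tfrac12)^2\le\frac{e^{1/4}}4J!\,(J-1)!\le\frac13J!\,(J-1)!.$$

Finally, $s_j^2-\eta^2\ge\frac89s_j^2$ and $\sum_js_j^{-2}\le\pi^2$. Thus

$$\sum_j|c_j|\le\frac13\cdot\frac1h\cdot\frac{9\pi^2}8\le\frac4h .$$

**Error.** At $x=0$ the error is zero, and we set $e_h(0)=0$. Otherwise write $z=x^2=e^{-a}$ with $a\ge0$. Let $\phi(s)=z^{k+1/2+hs}$, and let $\mathcal I$ be its interpolating polynomial at the points $s_j$. Then

$$z^k-z^{k+1}=\phi(-\eta)-\phi(\eta),\qquad\Delta_{k,h}(z)=\mathcal I(-\eta)-\mathcal I(\eta).$$

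In divided-difference form, $\phi(s)-\mathcal I(s)=\omega(s)\,\phi[s_{-J},\dots,s_{J-1},s]$. Subtract the values at $\pm\eta$ and use that $\omega$ is even. For some $|\xi|\le J$, this gives

$$\big|\Delta_{k,h}(z)-(z^k-z^{k+1})\big|=2\eta\,|\omega(\eta)|\,\big|\phi[s_{-J},\dots,s_{J-1},-\eta,\eta]\big|=\frac{|\omega(\eta)|}{h}\cdot\frac{|\phi^{(2J+1)}(\xi)|}{(2J+1)!}.$$

Put $u=ah$. Since $k\ge2Jh$, we have $|\phi^{(2J+1)}(\xi)|\le u^{2J+1}e^{-Ju}$. Since $\binom{2J}J\ge4^J/(2J+1)$, we have

$$\frac{|\omega(\eta)|}{(2J)!}\le\frac1{3J\binom{2J}J}\le4^{-J}.$$

We may therefore take

$$e_h(x)=\frac{4^{-J}}{2J+1}\,u^{2J+1}e^{-Ju}.$$

**Sum over scales.** If $a=0$, every $e_h(x)$ is zero. For $u>0$ we have $u^2e^{-u}\le4/e^2$ and $u^3e^{-u}\le5\min\{u,1/u\}$. Along a geometric progression of ratio $3$, the values $\min\{u,1/u\}$ sum to at most $3$. Hence

$$\sum_he_h(x)\le\frac{4^{-J}}{2J+1}\Big(\frac4{e^2}\Big)^{J-1}\cdot15=\frac{15e^2}{4(2J+1)}e^{-2J}\le\frac{14}Je^{-2J}.\qquad\square$$

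## B PROOF OF THEOREM 1

Orthogonal matrices preserve the Frobenius norm, so it suffices to treat $l=1$. Put $\Pi_A=V_A^TV_A$ and $\Pi_B=V_B^TV_B$. Then $\hat S$ is the average of $N$ identically distributed samples

$$G=c\,W_j^B\,\Pi_BH\Pi_A\,(W_i^A)^T.$$

Let $\bar G$ be the conditional expectation of $G$ given the walks of its group. By Lemma 2,

$$\bar G=\frac\gamma2\sum_{\sigma,k}\alpha^{2k}\sum_{i,j}p_{k,i}p_{k,j}\sigma^{i+j}\;W_j^B\,\rho_k(\sigma B)H\rho_k(\sigma A)\,(W_i^A)^T.$$

**Bias.** Lemma 1 gives $\mathbb E\hat S=\mathbb E\bar G=\tilde f[H]$. By Lemma 5,

$$\|\mathbb E\hat S-S\|_F\le(\epsilon/4)\|S\|_F.$$

**Variation between groups.** Lemma 3 implies

$$\|\rho_k(\sigma B)H\rho_k(\sigma A)\|_F\le(5\theta_k/\gamma)\|S\|_F.$$

Apply Minkowski's inequality to the expression for $\bar G$, using Lemma 1 and $\|p_k\|_1\le8$. We obtain

$$\big(\mathbb E\|\bar G\|_F^2\big)^{1/2}\le\gamma\sum_k\alpha^{2k}\cdot64\cdot\frac{5\theta_k}\gamma\|S\|_F=320\,\Gamma\|S\|_F. \tag{8}$$

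**Variation within a group.** Since $0\preceq\Pi_A\otimes\Pi_B\preceq I$,

$$\|\Pi_BH\Pi_A\|_F^2\le\langle H,\Pi_BH\Pi_A\rangle.$$

Given $k$ and $\sigma$, the two forests are independent. Lemmas 2 and 3 therefore give

$$\mathbb E\big[\|\Pi_BH\Pi_A\|_F^2\mid k,\sigma\big]\le\langle H,\rho_k(\sigma B)H\rho_k(\sigma A)\rangle\le\frac{5\theta_k}\gamma\langle H,S\rangle.$$

The walks are independent of all other choices, and $|c|\le64\gamma\alpha^{2k}/\pi_k$. Also $\sum_k\alpha^{4k}\theta_k/\pi_k=Z^2$. By Lemma 1 and Eq. (2),

$$\mathbb E\|G\|_F^2\le64^2\sum_k\frac{\gamma^2\alpha^{4k}}{\pi_k}\cdot\frac{5\theta_k}\gamma\langle H,S\rangle=20480\,\gamma Z^2\langle H,S\rangle\le40960\,Z^2\|S\|_F^2. \tag{9}$$

**Total error.** The groups are independent. Within a group, the samples are independent given the walks. The law of total variance, with $M\ge2\cdot10^5\Gamma^2/\epsilon^2$ and $MR\ge2\cdot10^5Z^2/\epsilon^2$, gives

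$$\mathbb E\|\hat S-\mathbb E\hat S\|_F^2\le\frac{\mathbb E\|\bar G\|_F^2}M+\frac{\mathbb E\|G\|_F^2}{MR}\le\frac{102400+40960}{2\cdot10^5}\,\epsilon^2\|S\|_F^2\le\frac34\epsilon^2\|S\|_F^2.$$

The squared bias adds at most $\epsilon^2\|S\|_F^2/16$, which proves the error bound.

**Number of terms.** Since $1\le\Gamma\le Z$, we have $N\le8\cdot10^5Z^2/\epsilon^2$. Clearly $Z\le1/\gamma$. Using Eq. (4) and splitting the sum at $k+1=1/\gamma$, we also have

$$Z\le\sqrt{6J}\sum_{k\ge0}\frac{\alpha^k}{\sqrt{k+1}}\le\sqrt{6J}\Big(\frac2{\sqrt\gamma}+\frac1{\sqrt\gamma}\Big).$$

Thus $Z^2\le\min\{54J,1/\gamma\}/\gamma$. Since $J=O(\log(2/\epsilon))$, the bound on $N$ follows. □
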